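# RelaySum with Momentum: Tight Square-Root Acceleration for Decentralized Learning on Heterogeneous Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Momentum Tracking has a non-convex convergence rate that does not depend on data heterogeneity. Its authors observed that RelaySum with momentum (RelaySumM) is more accurate on strongly heterogeneous data, and left open whether it has a similar guarantee. We answer this question and determine how good such a guarantee can be.

Let $S$ be the number of nodes $N$ times the mean delay in the communication tree. After one initial All-Reduce, $R$ rounds of RelaySumM achieve the rate $O(\sigma/\sqrt{NR}+\kappa/R)$ with $\kappa=(1-\beta)S+1/(1-\beta)$. This holds for every tree, every momentum coefficient $\beta\in[0,1)$, and arbitrary heterogeneity. We also construct two-dimensional examples showing that, on every tree, no step size gives a smaller factor than $\Omega((1-\beta)S+\sqrt S)$. Thus the exact factor is $\Theta(S)$ for constant $\beta$ and $\Theta(\sqrt S)$ for the best $\beta$. On a path, tuning the momentum reduces it from $N^2$ to the minimax-optimal $N$. Finally, logarithmically many momentum buffers bring the factor to $O(D\log N)$ on every tree of diameter $D$.

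## 1 Introduction

In decentralized learning, nodes train a common model while keeping their data and communicating only with their neighbors. The local data distributions may be very different, and neural networks are usually trained with momentum. It is therefore important to understand methods that use momentum and tolerate arbitrary heterogeneity.

Takezawa et al. (2023) proved that Momentum Tracking is such a method. Their rate holds for every $\beta\in[0,1)$ and, after one initial All-Reduce, contains no heterogeneity term. However, it is smallest at $\beta=0$, and on a ring its $1/R$ term carries a factor of at least $N^4$. In their Appendix C.4, they also report that RelaySumM (Vogels et al., 2021) is more accurate than Momentum Tracking in the most heterogeneous setting (89.3% versus 87.0%). They leave open whether the rate of RelaySumM is independent of heterogeneity.

In this work, we show that it is, and we prove matching lower bounds. The rate is governed by an oscillation of period two. Because trees are bipartite, RelaySum nearly splits into two interleaved training runs, which interact only with strength $1/N$. On non-convex objectives, this limits the step size to order $1/N$. Momentum amplifies persistent gradients without amplifying alternating ones. We show that this replaces the network factor by its square root, and that no value of $\beta$ gains more. Table 1 summarizes the results.

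**Table 1.** Network factor $\kappa$ in the term $\kappa Lr_0/R$. All entries are proved in this paper.

| Method | Any tree | Path | Balanced binary tree |
|---|---|---|---|
| RelaySumM, constant $\beta$ | $\Theta(S)$ | $\Theta(N^2)$ | $\Theta(N\log N)$ |
| RelaySumM, best $\beta$ | $\Theta(\sqrt S)$ | $\Theta(N)$ | $\Theta(\sqrt{N\log N})$ |
| RelaySumM, $O(\log N)$ buffers | $O(D\log N)$ | $O(N\log N)$ | $O(\log^2N)$ |

## 2 Preliminaries and Related Work

### 2.1 Decentralized Learning

The nodes minimize $f=\frac1N\sum_{i=1}^Nf_i$, where $f_i(x)=\mathbb E_{\xi_i}F_i(x;\xi_i)$ is accessible only to node $i$. Gossip methods average with a mixing matrix of spectral gap $p$. Among them, Gradient Tracking needs no uniform bound on $\|\nabla f_i-\nabla f\|$ (Nedić et al., 2017; Koloskova et al., 2021). Alghunaim et al. (2026) gave spectral lower bounds for it on strongly convex objectives. Lu & De Sa (2021) showed that the optimal network factor over graphs of diameter $D$ is $\Theta(D)$, and attained it by accumulating gradients between exact averaging phases.

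### 2.2 Momentum

Huang et al. (2024) showed that momentum can improve upper bounds on network dependence. Their method combines tracking with Chebyshev acceleration and has network factor $N^{1/3}/\sqrt p$. Huang & Pu (2025) added local updates. Neither work covers RelaySum.

We use several existing techniques. Virtual sequences for momentum appear in Yu et al. (2019). Frequency-domain and small-gain arguments appear in Lessard et al. (2016) and Nedić et al. (2017). Lessard et al. also used cycles to disprove convergence, and Drori & Shamir (2020) fitted hard functions to prescribed trajectories. Fatkhullin et al. (2023) used two stacked momentum buffers.

### 2.3 RelaySum

RelaySum (Vogels et al., 2021) forwards sums along a spanning tree, so that every node receives one delayed model from every other node in each round. Its original analysis has no momentum. It gives an $R^{-2/3}$ term and a network factor $D^{3/2}/\rho_{\rm eff}$, where the effective spectral gap $\rho_{\rm eff}$ is estimated numerically to be $\Theta(1/N)$. We know of no published non-convex rate or lower bound specific to RelaySumM.

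## 3 Main Results

### 3.1 Setup

**Assumption 1.** $f(x^{(0)})-\inf f\le r_0$ for some $r_0>0$.

**Assumption 2.** Every $\nabla f_i$ is $L$-Lipschitz.

**Assumption 3.** Samples are independent across nodes and rounds. Each $\nabla F_i(x;\xi_i)$ has mean $\nabla f_i(x)$ and variance at most $\sigma^2$.

We assume neither convexity nor bounded heterogeneity. The network is a tree with $N\ge3$ nodes, neighbor sets $\mathcal N_i$, distances $d_{ij}$, and diameter $D$. Define

$$\ell_{ij}=\max\{d_{ij},1\},\qquad \tau=\frac1{N^2}\sum_{i,j}\ell_{ij},\qquad S=N\tau,\qquad\alpha=1-\beta .$$

A bar denotes the average over nodes. The error after $R$ rounds is

$$\mathcal E_R=\frac1R\sum_{r=0}^{R-1}\mathbb E\|\nabla f(\bar x^{(r)})\|^2 .$$

The symbols $\lesssim$, $\gtrsim$, and $\asymp$ hide absolute constants only.

### 3.2 RelaySumM

Algorithm 1 of Vogels et al. (2021), with heavy-ball momentum as the local optimizer, performs the updates

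$$
\begin{aligned}
u_i^{(r+1)}&=\beta u_i^{(r)}+\nabla F_i(x_i^{(r)};\xi_i^{(r)}),&
y_i^{(r)}&=x_i^{(r)}-\eta u_i^{(r+1)},\\
m_{i\to j}^{(r)}&=y_i^{(r)}+\sum_{k\in\mathcal N_i\setminus\{j\}}m_{k\to i}^{(r-1)},&
x_i^{(r+1)}&=\frac1N\Big(y_i^{(r)}+\sum_{j\in\mathcal N_i}m_{j\to i}^{(r)}\Big).
\end{aligned}
$$

The original algorithm uses counters to compensate for missing messages in the first $D$ rounds. We instead adapt the initialization of Takezawa et al. (2023). Every node starts at $x^{(0)}$ and computes the average $\tilde g_i$ of $D$ fresh stochastic gradients there. We set

$$b_i=\tilde g_i-\frac1N\sum_j\tilde g_j,\qquad u_i^{(0)}=\frac{b_i}{\alpha},\qquad y_i^{(r)}=x^{(0)}-\eta u_i^{(0)}\quad(r<0).$$

The message $m_{i\to j}^{(-1)}$ is the sum of $y_k^{(-1)}$ over the nodes $k$ on $i$'s side of the edge $(i,j)$. One All-Reduce on the tree supplies all of these sums, so initialization takes $O(D)$ rounds. Unrolling the messages gives

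$$x_i^{(r)}=\frac1N\sum_jy_j^{(r-\ell_{ij})}\qquad(r\ge1).\tag{1}$$

### 3.3 Convergence Analysis

The upper bounds are proved in Appendix A and the lower bounds in Appendix B.

**Theorem 1.** Under Assumptions 1–3, for every tree, $\beta\in[0,1)$, and $R\ge1$, there is a step size for which

$$\mathcal E_R\lesssim\sqrt{\frac{Lr_0\sigma^2}{NR}}+\Big((1-\beta)S+\frac1{1-\beta}\Big)\frac{Lr_0}R .$$

The next theorem limits the step size, whatever the momentum coefficient.

**Theorem 2.** There is an absolute constant $C_0\ge1$ with the following property. For every tree, $\beta\in[0,1)$, $\eta\ge C_0/(NL)$, and $R\ge36ND\ln N$, there are functions on $\mathbb R^2$ satisfying Assumptions 1–2 such that, with exact gradients,

$$\mathcal E_R\gtrsim\frac{r_0}{\eta N\ln N}.$$

**Theorem 3.** For every tree, $\beta\in[0,1)$, $\eta>0$, and $R\ge36N^5\ln N$, there are functions in at most two dimensions satisfying Assumptions 1–2 such that, with exact gradients,

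$$\mathcal E_R\gtrsim\big((1-\beta)S+\sqrt S\big)\frac{Lr_0}R .$$

Let $\mathcal E_R^\star(\beta)=\inf_{\eta>0}\sup\mathcal E_R$, where the supremum is over all problems satisfying Assumptions 1–3.

**Corollary 1.** Let $R\ge\max\{36N^5\ln N,\ \sigma^2/(NLr_0)\}$. On every tree,

$$\mathcal E_R^\star(\beta)\asymp\sqrt{\frac{Lr_0\sigma^2}{NR}}+(1-\beta)S\,\frac{Lr_0}R\qquad\text{for }0\le\beta\le1-S^{-1/2},$$

$$\inf_{\beta\in[0,1)}\mathcal E_R^\star(\beta)\asymp\sqrt{\frac{Lr_0\sigma^2}{NR}}+\sqrt S\,\frac{Lr_0}R .$$

A different local optimizer can beat $\sqrt S$ without changing the communication. With $n$ buffers, let $u_{i,0}^{(r+1)}=\nabla F_i(x_i^{(r)};\xi_i^{(r)})$ and

$$u_{i,k}^{(r+1)}=\beta u_{i,k}^{(r)}+u_{i,k-1}^{(r+1)},\qquad u_{i,k}^{(0)}=b_i/\alpha^k\qquad(1\le k\le n),$$

and use $u_{i,n}$ in place of $u_i$.

**Theorem 4.** Let $n=\lceil2\log_2N\rceil$ and $\beta=1-1/(40D)$. Under Assumptions 1–3, for every tree and $R\ge1$, there is a step size for which

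$$\mathcal E_R\lesssim\sqrt{\frac{Lr_0\sigma^2}{NR}}+D\ln N\,\frac{Lr_0}R .$$

**Remark 1.** The initialization matters. If we set $b_i=0$, the upper bounds gain the term $\tau\zeta_0^2/R$, where $\zeta_0^2=\frac1N\sum_i\|\nabla f_i(x^{(0)})-\nabla f(x^{(0)})\|^2$ (see Lemma 5).

Some dependence on $\zeta_0$ is then unavoidable. Take $x^{(0)}=0$ and $f_i(x)=\frac L2x^2+\theta(\deg i-\overline{\deg})x$. The global objective does not depend on $\theta$, but

$$\bar x^{(1)}=-\frac{\eta\theta}{N^2}\sum_i(\deg i-\overline{\deg})^2$$

is unbounded in $\theta$ for every $\eta>0$.

**Remark 2.** The messages in Algorithm 1 of Vogels et al. produce the delays in Eq. (1), whereas their analysis uses $\ell_{ij}=d_{ij}+1$. Theorems 1 and 4 also hold for that timing (see the end of Appendix A). Our lower bounds are for the timing produced by the messages.

### 3.4 Discussion

**Comparison with Momentum Tracking:** On a ring, $1/p\asymp N^2$. The network factor is then at least $N^4$ in the bound of Takezawa et al. (2023), and $N^{4/3}$ in that of Huang et al. (2024). Running RelaySumM on the spanning path with $1-\beta\asymp1/N$ gives the factor $N$ and no $R^{-2/3}$ term.

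On a hypercube, the comparison reverses. There $1/p=O(\log N)$, so Momentum Tracking has a polylogarithmic factor. Since $S\ge N$, RelaySumM has factor $\Omega(\sqrt N)$ for every spanning tree and every $\beta$.

**Comparison with General Lower Bounds:** Lu & De Sa (2021, Theorem 1) proved that, for each $D\le N-1$, there is a graph of diameter $D$ on which zero-respecting algorithms with one sample per node and round need

$$\Omega\Big(\frac{Lr_0\sigma^2}{N\epsilon^4}+\frac{DLr_0}{\epsilon^2}\Big)$$

rounds to reach $\mathbb E\|\nabla f\|\le\epsilon$. For $D=N-1$, this graph is the path. Hence tuned RelaySumM is minimax optimal on the path, while every constant $\beta$ loses a factor of order $N$ in the network term. Theorem 4 is within a logarithmic factor of this bound for every $D$.

**Limitations:** The lower bounds concern constant step sizes, and the network term dominates only when the noise is small. We have not optimized the horizon $36N^5\ln N$. For $\beta>1-S^{-1/2}$, we prove that the rate cannot improve further, but we do not determine how quickly it deteriorates.

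## 4 Conclusion

After one All-Reduce, RelaySumM has a heterogeneity-independent rate for every momentum coefficient. Its worst-case network factor is $\Theta(S)$ with constant momentum and $\Theta(\sqrt S)$ with tuned momentum, on every tree. It therefore improves the guarantee of Takezawa et al. (2023) to the optimal rate on paths, whereas on well-connected networks it needs more than one heavy-ball buffer to compete with Momentum Tracking.

## References

- S. A. Alghunaim, H. Cai, A. H. Sayed. On the spectral dependence of decentralized stochastic gradient tracking. arXiv:2611.07958, 2026.
- Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.
- Y. Drori, O. Shamir. The complexity of finding stationary points with stochastic gradient descent. *ICML*, 2020.
- I. Fatkhullin, A. Tyurin, P. Richtárik. Momentum provably improves error feedback! *NeurIPS*, 2023.
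- K. Huang, S. Pu. Distributed stochastic momentum tracking with local updates. arXiv:2510.24155, 2025.
- K. Huang, S. Pu, A. Nedić. An accelerated distributed stochastic gradient method with momentum. arXiv:2402.09714, 2024.
- A. Koloskova, T. Lin, S. U. Stich. An improved analysis of gradient tracking for decentralized machine learning. *NeurIPS*, 2021.
- L. Lessard, B. Recht, A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM Journal on Optimization*, 2016.
- Y. Lu, C. De Sa. Optimal complexity in decentralized training. *ICML*, 2021.
- A. Nedić, A. Olshevsky, W. Shi. Achieving geometric convergence for distributed optimization over time-varying graphs. *SIAM Journal on Optimization*, 2017.
- Y. Takezawa, H. Bao, K. Niwa, R. Sato, M. Yamada. Momentum Tracking: Momentum acceleration for decentralized deep learning on heterogeneous data. *TMLR*, 2023.
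- T. Vogels, L. He, A. Koloskova, T. Lin, S. P. Karimireddy, S. U. Stich, M. Jaggi. RelaySum for decentralized deep learning on heterogeneous data. *NeurIPS*, 2021.
- H. Yu, R. Jin, S. Yang. On the linear speedup analysis of communication efficient momentum SGD for distributed non-convex optimization. *ICML*, 2019.

## A Proof of Theorems 1 and 4

### A.1 RelaySum in Matrix Notation

We translate so that $x^{(0)}=0$. Each row of $(\ell_{ij})$ contains every integer from 1 to its maximum, and this maximum is at least $h=\lceil D/2\rceil$. Thus $S\ge h^2/2$, and

$$1\le\tau\le D\le3\sqrt S,\qquad D/\tau\le3\sqrt{N/\tau}.\tag{2}$$

Let $J=\frac1N\mathbf 1\mathbf 1^\top$. For a complex variable $q$, define

$$P(q)=\Big[\frac{q^{\ell_{ij}}}N\Big]_{ij},\qquad M(q)=(I-P(q))^{-1}=\sum_{k\ge0}M_kq^k,$$

$$K(q)=M(q)-I-\frac J{\tau(1-q)}.$$

For $|q|\le1$, we have $\|P\|\le\|P\|_F\le|q|$. Moreover, $M_0=I$, every $M_k$ is entrywise nonnegative, and $M-I=MP=PM$.

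We write $\oint$ for the average over the unit circle. We split the circle into

$$A_+=\{|1-q|\le\tfrac1{10D}\},\qquad A_-=\{|1+q|\le\tfrac1{10D}\},$$

and the remainder $A_0$. On the circle,

$$|1-\beta q|\ge\max\{\alpha,|1-q|/2\},\qquad\oint|1-\beta q|^{-2}=\frac1{1-\beta^2}\le\frac1\alpha.\tag{3}$$

### A.2 Proof Sketch

The pole of $M$ at $q=1$ produces an SGD-like sequence $z$, and $K$ describes how the nodes deviate from it. Lemma 2 shows that $K$ can be large only at frequencies where momentum attenuates the gradient. Lemma 3 controls the noise, using the fact that the squared gain of momentum is a multiple of the Poisson kernel. Heterogeneity cancels because every node receives one gradient from each local objective.

### A.3 Useful Lemmas

**Lemma 1.** Let $p_i^{(k)}=(M_k\mathbf 1)_i$. For all $k,r\ge0$,

$$\frac1N\le p_i^{(k)}\le1,\qquad\Lambda_i^{(r)}:=\sum_{k=1}^rp_i^{(k)}\le\frac{r+2D}\tau .$$

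*Proof.* Set $p_i^{(k)}=0$ for $k<0$. Then $p_i^{(0)}=1$ and $p_i^{(k)}=\frac1N\sum_jp_j^{(k-\ell_{ij})}$ for $k\ge1$, so $p_i^{(k)}\le1$. If $k\le\max_j\ell_{ij}$, some summand equals 1. Otherwise, every summand is at least $1/N$ by induction. Both cases give $p_i^{(k)}\ge1/N$.

Let $\tau_i=\frac1N\sum_j\ell_{ij}$, and set $\Lambda_i^{(r)}=0$ for $r\le0$. The inequality $\Lambda_i^{(r)}\le(r+2D-\tau_i)/\tau$ holds for $1-D\le r\le0$. For $r\ge1$, induction gives

$$\Lambda_i^{(r)}\le1+\frac1N\sum_j\Lambda_j^{(r-\ell_{ij})}\le1+\frac{r-\tau_i+2D-\tau}\tau=\frac{r+2D-\tau_i}\tau.\qquad\square$$

**Lemma 2.** The rational function $K$ has no pole in $|q|\le1$, and the following hold.

- (a) On $A_+$, $\|K\|_F\le7D/\tau$.
- (b) On $A_-$, $\|M\|\le\min\{N,\ 6/(\tau|1+q|)\}$.
- (c) On $A_0$, $\operatorname{Re}x^*(I-P)x\gtrsim\frac DN\|x\|^2$ for all $x\in\mathbb C^N$.

Consequently, on the whole circle,

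$$\|K(q)\|_F\lesssim N|1-q|+\sqrt{N/\tau}.\tag{4}$$

*Proof.* (a) Let $t=|1-q|>0$, $\Delta=P-J$, $B=(I-\Delta)^{-1}$, and $e=\mathbf 1/\sqrt N$. Since $|q^\ell-1|\le\ell t$, we have $\|\Delta\|_F^2\le t^2D\tau\le1/100$. Hence

$$\|B\|\le\tfrac{10}9,\qquad\|B-I\|_F\le\tfrac{10}9Dt,\qquad\|BJB-J\|_F\le3Dt .$$

Let $\delta=1-e^\top Be=-e^\top\Delta e-e^\top\Delta B\Delta e$. Using $|1-q^\ell-\ell(1-q)|\le\ell^2t^2/2$, we obtain

$$|\delta-\tau(1-q)|\le2t^2D\tau\le\tau t/5 .$$

The Sherman–Morrison formula gives $M=B+BJB/\delta$. Therefore

$$\|K\|_F\le\frac19+\frac{3Dt}{0.8\,\tau t}+\frac{2t^2D\tau}{0.8\,\tau^2t^2}\le\frac{7D}\tau .$$

In particular, the singularity of $K$ at 1 is removable, and $\|M\|\le2/(\tau t)$ on $A_+\setminus\{1\}$.

(b) Let $s_i\in\{\pm1\}$ be a proper two-coloring of the tree, and let $\Sigma=\operatorname{diag}(s_i)$. Because $s_is_j=(-1)^{d_{ij}}$ and $\ell_{ii}=1$,

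$$\Sigma P(-w)\Sigma=P(w)-\frac{2w}NI\qquad(w\in\mathbb C).\tag{5}$$

For $w\in A_+$, the Hermitian part of $I-P(w)+\frac{2w}NI$ is at least $\frac{2\operatorname{Re}w}NI\succeq\frac1NI$. Thus $\|M(-w)\|\le N$. For $w\ne1$, the resolvent identity reads

$$\Sigma M(-w)\Sigma=M(w)-\frac{2w}N\Sigma M(-w)\Sigma M(w).$$

It gives $\|M(-w)\|\le3\|M(w)\|\le6/(\tau|1-w|)$.

(c) Write $q=e^{\mathrm i\omega}$. On $A_0$, we have $|\sin\omega|=|1-q||1+q|/2\ge1/(15D)$. We claim that $\sum_{k=1}^h\sin^2(k\omega)\gtrsim h$. By symmetry, assume $\omega\in[0,\pi/2]$.

If $h\sin\omega\ge2$, the sum is at least $h/2-1/(2\sin\omega)\ge h/4$. Otherwise, $k\omega\le\pi/2$ for $k\le\max\{1,\lfloor h/2\rfloor\}$. For these $k$ we have $\sin(k\omega)\ge2k\omega/\pi$, so the sum is $\gtrsim h^3\omega^2\gtrsim h$.

Since $P$ is symmetric, its Hermitian part is $[\cos(\omega\ell_{ij})/N]_{ij}$. The squared Frobenius norm of this matrix is

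$$1-\frac1{N^2}\sum_{i,j}\sin^2(\omega\ell_{ij})\le1-\frac1N\sum_{k=1}^h\sin^2(k\omega).$$

This proves (c), and hence $\|M\|\lesssim N/D$ on $A_0$.

Outside $A_+$, parts (b) and (c) give $\|M-I\|_F=\|MP\|_F\le\|M\|\lesssim N|1-q|$. The term $J/(\tau(1-q))$ has Frobenius norm at most $10D/\tau$ there. Together with (a) and Eq. (2), this proves Eq. (4). There is no pole in the open disk because $\|P\|<1$ there. $\square$

**Lemma 3.** For every $\beta\in[0,1)$,

$$\oint\frac{\|K(q)\|_F^2}{|1-\beta q|^2}\lesssim\frac N{\alpha\tau}.$$

*Proof.* Both $K$ on $A_+$ and $J/(\tau(1-q))$ outside $A_+$ have squared Frobenius norm $O(N/\tau)$. By Eq. (3), their contribution is $O(N/(\alpha\tau))$. It remains to treat $U=M-I$ on $A_-$ and $A_0$.

On $A_-$, we have $|1-\beta q|\ge1$. By Lemma 2(b), the contribution is at most a constant times

$$\int_0^\infty\min\{N,1/(\tau\theta)\}^2\,d\theta=2N/\tau .$$

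For $A_0$, define

$$\Phi=\operatorname{Re}\operatorname{tr}(U^*(I-P)U)=\operatorname{Re}\operatorname{tr}(P^*U).$$

This is nonnegative on the circle minus $\{1\}$, because $\|P\|\le1$. By Lemma 2(c), $\|U\|_F^2\lesssim\frac ND\Phi$ on $A_0$.

Let $\varrho=1-1/D$ and $\beta'=\min\{\beta,\varrho\}$, and consider the Poisson kernel

$$\Pi(q)=\frac{1-\beta'^2}{|1-\beta'q|^2}=\sum_{k\in\mathbb Z}\beta'^{|k|}q^k .$$

On $A_0$, Eq. (3) gives $|1-\beta'q|\le|1-\beta q|+1/D\le21|1-\beta q|$. Since $1-\beta'^2\ge\alpha$, the contribution of $A_0$ is $\lesssim\frac N{\alpha D}\oint\Pi\Phi$. It suffices to show that $\oint\Pi\Phi\lesssim D/\tau$.

We have $|\operatorname{tr}(P^*J)-1|\le\tau|1-q|$ and $\operatorname{Re}\frac1{1-q}=\frac12$. Hence $\Phi\le2+\operatorname{Re}\operatorname{tr}(P^*K)$. The Taylor coefficients of $K$ are $-J/\tau$ for $k=0$ and $M_k-J/\tau$ for $k\ge1$. Integrating term by term and dropping the negative terms gives

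$$\oint\Pi\Phi\le2+\frac1N\sum_{i,j}\sum_{k\ge1}(M_k)_{ij}\,\beta'^{|k-\ell_{ij}|}\le2+\frac{\varrho^{-D}}N\sum_i\sum_{k\ge1}p_i^{(k)}\varrho^k .$$

Finally, $\varrho^{-D}\le4$ because $D\ge2$, and Lemma 1 gives

$$\sum_{k\ge1}p_i^{(k)}\varrho^k=(1-\varrho)\sum_{r\ge0}\Lambda_i^{(r)}\varrho^r\le3D/\tau.\qquad\square$$

### A.4 Main Proof

We treat both theorems together. For Theorem 1, let $n=1$ and $\kappa=\alpha S+1/\alpha$, so that $\kappa\ge2\sqrt S$. For Theorem 4, let $\kappa=n/\alpha$. In both cases, $\kappa\ge n/\alpha$ and $D\le2\kappa$. Set $\gamma=\eta/(\alpha^n\tau)$.

For $r\ge0$, define

$$g_j^{(r)}=\nabla f_j(x_j^{(r)})-b_j,\qquad e_j^{(r)}=\nabla F_j(x_j^{(r)};\xi_j^{(r)})-\nabla f_j(x_j^{(r)}),$$

and set $g_j^{(r)}=0$ for $r<0$. The relayed gradient and the virtual sequence are

$$v_i^{(r)}=\frac1N\sum_jg_j^{(r+1-\ell_{ij})},\qquad z^{(r+1)}=z^{(r)}-\gamma(\bar v^{(r)}+\bar e^{(r)}),\qquad z^{(0)}=0 .$$

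With all sums taken over $0\le r<R$ and all nodes $i$, let

$$
\begin{aligned}
\Xi&=\frac1N\sum_{r,i}\mathbb E\|x_i^{(r)}-z^{(r)}\|^2,&\mathcal V&=\frac1N\sum_{r,i}\mathbb E\|v_i^{(r)}\|^2,\\
\mathcal B&=\frac1N\sum_{r,i}\mathbb E\|v_i^{(r)}-\nabla f(z^{(r)})\|^2,&\mathcal G&=\sum_r\mathbb E\|\nabla f(z^{(r)})\|^2 .
\end{aligned}
$$

These quantities are finite by Assumptions 2–3.

**Lemma 4 (Consensus Error).** $\Xi\lesssim\gamma^2\kappa^2\mathcal V+\gamma^2\kappa R\sigma^2/N$.

*Proof.* Let $X,G,E,V,Z$ be the formal generating series of $x,g,e,v,z$, stacked over the nodes. Let $Q(q)=(\alpha/(1-\beta q))^n$.

Subtract from every momentum buffer its initial value. The shifted buffers start at zero and have input $g+e$. The shift cancels in Eq. (1) because $\sum_jb_j=0$. Hence

$$X=P\big(X-\gamma\tau Q(G+E)\big),\qquad PG=qV,\qquad Z=-\frac{\gamma q}{1-q}J(V+E).$$

Solving gives $X-Z=-\gamma(qH_1V+H_2E)$, where

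$$H_1=\tau Q(K+I)+\frac{Q-1}{1-q}J,\qquad H_2=\tau QK+\frac{Q-q}{1-q}J .$$

Neither $H_1$ nor $H_2$ has a pole in the closed disk. We claim that

$$\sup_{|q|=1}\|H_1\|\lesssim\kappa,\qquad\oint\|H_2\|_F^2\lesssim\kappa.\tag{6}$$

On the circle, $|Q|\le1$ and $|Q-1|\le n|1-q|/\alpha$. Both coefficients of $J$ therefore have modulus at most $2\min\{n/\alpha,1/|1-q|\}$. Their suprema and mean squares are $O(n/\alpha)$. We bound the remaining terms separately for the two theorems.

*Theorem 1.* We have $|Q||1-q|\le2\alpha$. Thus Eq. (4) gives $\tau|Q|\|K+I\|\lesssim\alpha S+\sqrt S$, and Lemma 3 gives $\oint\tau^2|Q|^2\|K\|_F^2\lesssim\alpha S$.

*Theorem 4.* On $A_+$, which has length $O(1/D)$, we have $\tau|Q|(\|K\|_F+1)\le8D$. Elsewhere, $|Q|\le(20\alpha D)^n\le N^{-2}$, so the same expression is $O(1)$ by Eq. (4).

This proves Eq. (6). For the term $H_1V$, truncate the input at round $R$ and apply Parseval's identity on each sample path. For the term $H_2E$, the vectors $e_j^{(r)}$ are pairwise orthogonal in $L^2$. Its expected squared norm in any round, summed over the nodes, is thus at most $\sigma^2\oint\|H_2\|_F^2$. Dividing by $N$ proves the lemma. $\square$

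**Lemma 5 (Gradient Error).**

$$\mathcal B\lesssim L^2\Xi+L^2\gamma^2\Big(D^2\mathcal V+\frac{DR\sigma^2}N\Big)+\tau Lr_0+\frac{\sigma^2}N .$$

*Proof.* Set $x_j^{(s)}=z^{(s)}=0$ for $s<0$, and let $a_j=\nabla f_j(0)-b_j$. For fixed $i$ and $r$, write $r_j=r+1-\ell_{ij}$. Since $\sum_jb_j=0$,

$$
\begin{aligned}
v_i^{(r)}-\nabla f(z^{(r)})={}&\frac1N\sum_j\big[\nabla f_j(x_j^{(r_j)})-\nabla f_j(z^{(r_j)})\big]\\
&+\frac1N\sum_j\big[\nabla f_j(z^{(r_j)})-\nabla f_j(z^{(r)})\big]-\frac1N\sum_{j:\,r_j<0}a_j .
\end{aligned}
$$

We sum the second moment of each term over $r$ and average over $i$. By Jensen's inequality and smoothness, the first term contributes at most $L^2\Xi$.

For the second term, we use

$$\mathbb E\|z^{(r)}-z^{(r_j)}\|^2\le2\gamma^2D\sum_{s=\max\{0,r-D\}}^{r-1}\mathbb E\|\bar v^{(s)}\|^2+\frac{2\gamma^2D\sigma^2}N .$$

Its contribution is at most $2L^2\gamma^2(D^2\mathcal V+DR\sigma^2/N)$.

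For the third term, let $\theta_{ir}$ be the fraction of nodes $j$ with $r_j<0$, so that $\frac1N\sum_{i,r}\theta_{ir}\le\tau$. With $\tilde e_j=\tilde g_j-\nabla f_j(0)$,

$$\frac1N\sum_{j:\,r_j<0}a_j=\theta_{ir}\nabla f(0)-\frac1N\sum_j(\mathbb 1[r_j<0]-\theta_{ir})\tilde e_j .$$

Because $\|\nabla f(0)\|^2\le2Lr_0$, the second moment is at most $\theta_{ir}(2Lr_0+\sigma^2/(ND))$. The contribution is therefore at most $2\tau Lr_0+\sigma^2/N$. $\square$

If we instead set $b_j=0$, Cauchy–Schwarz bounds the last second moment by $\theta_{ir}(4Lr_0+2\zeta_0^2)$. This gives the additional term in Remark 1.

**Proof of Theorems 1 and 4.** Suppose that $\varepsilon:=L\gamma\kappa\le1$. Both $z^{(r)}$ and $\bar v^{(r)}$ are determined before the samples of round $r$ are drawn. Smoothness and $L\gamma\le1$ give

$$\mathbb Ef(z^{(r+1)})\le\mathbb Ef(z^{(r)})-\frac\gamma2\mathbb E\|\nabla f(z^{(r)})\|^2+\frac\gamma2\mathbb E\|\bar v^{(r)}-\nabla f(z^{(r)})\|^2+\frac{L\gamma^2\sigma^2}{2N}.$$

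Let $\mathcal T=r_0/\gamma+L\gamma R\sigma^2/N+\sigma^2/N$. Summing over $r$ gives $\mathcal G\le2\mathcal T+\mathcal B$, and hence $\mathcal V\le2\mathcal G+2\mathcal B\le4\mathcal T+4\mathcal B$.

By Lemmas 4–5 and $\tau\le D\le2\kappa$,

$$\mathcal B+L^2\Xi\lesssim\varepsilon^2\mathcal V+\mathcal T\lesssim\varepsilon^2\mathcal B+\mathcal T .$$

If $\varepsilon\le c_1$ for a small absolute constant $c_1$, we can absorb the term $\varepsilon^2\mathcal B$. We obtain

$$\mathcal E_R\le\frac{2\mathcal G+2L^2\Xi}R\lesssim\frac{r_0}{\gamma R}+\frac{L\gamma\sigma^2}N+\frac{\sigma^2}{NR}.$$

If $\sigma^2/(NR)\le Lr_0$, the choice

$$\gamma=\min\Big\{\frac{c_1}{L\kappa},\sqrt{\frac{Nr_0}{L\sigma^2R}}\Big\}$$

proves both theorems. Otherwise, a sufficiently small step size suffices, because as $\eta\to0$,

$$\mathcal E_R\to\|\nabla f(0)\|^2\le2Lr_0<2\sqrt{Lr_0\sigma^2/(NR)}.\qquad\square$$

For the timing $\ell_{ij}=d_{ij}+1$ in Remark 2, replace $D$ by $D+1$ throughout. Only the proof of Lemma 2(b) changes. We now have $\Sigma(I-P(-w))\Sigma=I+J+\Delta(w)$, whose inverse has norm at most 2 for $w\in A_+$. Thus (b) still holds.

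## B Proof of Theorems 2 and 3

### B.1 Proof Sketch

By Eq. (5), negative curvature of order $1/(\eta N)$ sustains an alternating trajectory. The difficulty is to reach this trajectory from a common starting point. We use one coordinate as a clock. Small bumps placed at the first clock values steer a second coordinate exactly onto the trajectory. We also add a non-alternating component, so that averaging over the nodes cannot hide the error.

In all our examples, $x^{(0)}=0$ and the local gradients agree at the origin. Thus $b_i=0$, and solving Eq. (1) gives

$$x_i^{(r)}=-\eta\sum_{k=1}^r\sum_j(M_k)_{ij}\,u_j^{(r-k+1)}.\tag{7}$$

### B.2 Proof of Theorem 2

We first construct functions $\phi_i(t,w)$ for step size 1, and rescale them at the end.

**Step 1: The clock.** Let $T=2N^3$. Define $\chi$ by $\chi(0)=0$ and

$$\chi'(t)=-1+\min\{1,\ \max\{0,t-T^2\}/N\}.$$

This function is $1/N$-smooth, and $\inf\chi=-4N^6-N/2$. Let $t_i^{(r)}$ be the iterates of RelaySumM when every objective is $\chi$.

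The momenta satisfy $0\le-u_j^{(s+1)}\le s+1$. Hence Eq. (7) and Lemma 1 give $0\le t_i^{(r)}\le r^2$. It follows that $-u_j^{(s+1)}=1+\beta+\dots+\beta^s$ for $s\le T$, which is nondecreasing in $s$ and at least 1. Using Eq. (7) and $p_i^{(k)}\ge1/N$, we obtain

$$t_i^{(r)}-t_i^{(r-1)}\ge\frac1N\quad(1\le r\le T),\qquad t_i^{(r)}\ge\frac TN=2N^2\quad(r\ge T).$$

Since $t_i^{(D+1)}\le N^2$, we conclude that

$$|t_i^{(r)}-t_i^{(s)}|\ge1/N\qquad\text{whenever }0\le r\le D+1,\ s\ge0,\ s\ne r.\tag{8}$$

**Step 2: The alternating trajectory.** Let $\rho=N^{-9/R}$. The condition on $R$ gives $\rho^D\ge1-\frac1{4N}\ge\frac{11}{12}$.

Let $\lambda$ be the Perron eigenvalue of $P(\rho)$, and let $\nu$ be its positive eigenvector with $\max_i\nu_i=1$. Set $\mu=\lambda-2\rho/N$. All entries of $P(\rho)$ lie in $[\rho^D/N,1/N]$, so

$$1-\frac1{4N}\le\lambda\le1,\qquad\nu_i\ge\frac{11}{12},\qquad\frac14\le1-\frac9{4N}\le\mu\le1-\frac{11}{6N}.$$

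Let $a=1/(6N^2)$ and $\epsilon_i^{(r)}=s_i(-1)^r$, where $s$ is the two-coloring in Eq. (5). For the second coordinate, prescribe $y_i^{(r)}=0$ for $r\le0$ and

$$y_i^{(r)}=a\rho^{-r}\nu_i\Big(\frac1{2\lambda}+\frac{\epsilon_i^{(r)}}\mu\Big)\qquad(r\ge1).$$

Starting from $u_i^{(0)}=0$, the corresponding iterates, momenta, and required gradients are

$$w_i^{(r)}=\frac1N\sum_jy_j^{(r-\ell_{ij})},\qquad u_i^{(r+1)}=w_i^{(r)}-y_i^{(r)},\qquad g_i^{(r)}=u_i^{(r+1)}-\beta u_i^{(r)} .$$

The eigenvector equation and Eq. (5) give

$$w_i^{(r)}=a\rho^{-r}\nu_i\big(\tfrac12+\epsilon_i^{(r)}\big)\qquad(r\ge D+1).\tag{9}$$

Consequently, for $r\ge D+2$,

$$g_i^{(r)}=-a\rho^{-r}\nu_i\big(\tfrac12h_0+\epsilon_i^{(r)}h_1\big),$$

where

$$h_0=(1-\beta\rho)(\lambda^{-1}-1)\in\Big[0,\frac1N\Big],\qquad h_1=(1+\beta\rho)(\mu^{-1}-1)\in\Big[\frac{11}{6N},\frac{18}N\Big].$$

Set $h_+=(2h_1+h_0)/3$ and $h_-=2h_1-h_0$. Both lie in $[1/N,36/N]$. For $r\ge D+2$, the required gradient is $-h_+w_i^{(r)}$ when $w_i^{(r)}>0$, and $-h_-w_i^{(r)}$ when $w_i^{(r)}<0$.

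We have $|y_i^{(r)}|,|w_i^{(r)}|\le5a\rho^{-r}$ for all $r\ge0$. Let $A=5a\rho^{-R}=\frac56N^7$. Define $\varphi$ by $\varphi(0)=0$ and by letting $\varphi'$ interpolate linearly between the points

$$(-2A,0),\quad(-A,h_-A),\quad(0,0),\quad(A,-h_+A),\quad(2A,0),$$

with $\varphi'=0$ outside $[-2A,2A]$. Then $\varphi$ is $36/N$-smooth, $\inf\varphi\ge-36A^2/N=-25N^{13}$, and

$$\varphi'(w_i^{(r)})=g_i^{(r)}\qquad(D+2\le r\le R).\tag{10}$$

**Step 3: Steering the first rounds.** For $0\le r\le D+1$, we have $\rho^{-r}\le(12/11)^2<1.2$. Thus

$$|w_i^{(r)}|\le6a=N^{-2},\qquad|g_i^{(r)}|\le24a,\qquad|\varphi'(w_i^{(r)})|\le72a .$$

The coefficients

$$c_i^{(r)}=\frac{g_i^{(r)}-\varphi'(w_i^{(r)})}{\cos(Nw_i^{(r)})}$$

therefore satisfy $|c_i^{(r)}|\le192a=32/N^2$. Also, $c_i^{(0)}=0$.

Let $\psi(x)=\cos^2(\pi x)$ for $|x|\le1/2$, and $\psi(x)=0$ otherwise. Define

$$\phi_i(t,w)=\chi(t)+\varphi(w)+\frac{\sin(Nw)}N\sum_{r=0}^{D+1}c_i^{(r)}\psi\big(N(t-t_i^{(r)})\big).$$

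By Eq. (8), the supports of the bumps have disjoint interiors. The last term is continuously differentiable, and its piecewise second derivatives are $O(N\max_r|c_i^{(r)}|)=O(1/N)$. Hence every $\phi_i$ is $C_0/N$-smooth for an absolute constant $C_0\ge1$. The average $\phi=\frac1N\sum_i\phi_i$ satisfies

$$\phi(0,0)-\inf\phi\le4N^6+N/2+25N^{13}+2\le26N^{13}.$$

Since $\psi(0)=1$ and $\psi'(0)=0$, Eqs. (8) and (10) give

$$\nabla\phi_i(t_i^{(r)},w_i^{(r)})=\big(\chi'(t_i^{(r)}),\,g_i^{(r)}\big)\qquad(0\le r\le R).$$

In particular, $\nabla\phi_i(0,0)=(-1,0)$ for every $i$. By induction, the iterates of RelaySumM on these functions are exactly $(t_i^{(r)},w_i^{(r)})$ for $r\le R$.

**Step 4: The error.** Consider the rounds with $R-R/(9\ln N)\le r<R$. There are at least 24 of them, and they satisfy $r\ge D+1$ and $\rho^{-r}\ge N^9/e$. In at least one of any two consecutive rounds, $\sum_i\nu_i\epsilon_i^{(r)}\ge0$. For such a round, Eq. (9) gives

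$$A\ge\bar w^{(r)}\ge\frac{11}{24}a\rho^{-r}\ge\frac{N^7}{36}.$$

Therefore, in $\gtrsim R/\ln N$ rounds,

$$|\partial_w\phi(\bar t^{(r)},\bar w^{(r)})|\ge\frac{N^6}{36}-\frac{32}{N^2}\ge\frac{N^6}{72}.$$

Finally, let $\theta^2=\eta r_0/(26N^{13})$ and

$$f_i(x)=\frac{\theta^2}\eta\phi_i(x/\theta).$$

These functions satisfy Assumption 1, and their smoothness constant is $C_0/(\eta N)\le L$. With step size $\eta$, their iterates are $\theta(t_i^{(r)},w_i^{(r)})$. Hence

$$\mathcal E_R\gtrsim\frac{\theta^2}{\eta^2}\cdot\frac{N^{12}}{\ln N}\gtrsim\frac{r_0}{\eta N\ln N}.\qquad\square$$

### B.3 Proof of Theorem 3

Let $m=\max\{\alpha S,\sqrt S\}$, so that $m\le N^2$. We show that $\mathcal E_R\gtrsim mLr_0/R$ in each of three ranges of the step size.

**Case 1: $\eta L\le C_0/N$.** Let $g=\sqrt{Lr_0}$. Give every node the same function $f$ on $\mathbb R$. Its derivative is $-g$ for $x\le g/(2L)$, then increases with slope $L$ to zero, and then stays at zero. We have $f(0)-\inf f=r_0$.

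Suppose that all iterates before round $r$ are at most $g/(2L)$, and put $k=\min\{r,1/\alpha\}$. The momenta used up to round $r$ have magnitude at most $gk$. By Eqs. (2) and (7) and Lemma 1,

$$x_i^{(r)}\le\eta gk\,\frac{r+2D}\tau\le\frac gL\cdot\frac{C_0\,k(r+6\sqrt S)}S .$$

Let $c=(14C_0)^{-2}$ and suppose that $r\le cm$. If $m=\alpha S$, then $kr\le r/\alpha\le cS$. If $m=\sqrt S$, then $kr\le r^2\le cS$. In both cases, $k^2\le kr\le cS$, and so

$$x_i^{(r)}\le7C_0\sqrt c\,\frac gL=\frac g{2L}.$$

By induction, $|f'(\bar x^{(r)})|^2=Lr_0$ for all $0\le r\le cm$. Thus $\mathcal E_R\ge cmLr_0/R$.

**Case 2: $C_0/N\le\eta L\le N^2$.** Theorem 2 and $R\ge36N^5\ln N$ give

$$\mathcal E_R\gtrsim\frac{Lr_0}{N^3\ln N}\ge\frac{N^2Lr_0}R .$$

**Case 3: $\eta L\ge N^2$.** Take $f_i(x)=\frac L2(x-x_\star)^2$ with $x_\star=\sqrt{2r_0/L}$. The first round gives

$$x_i^{(1)}=\eta Lx_\star\frac{\deg i+1}N\ge2Nx_\star .$$

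This round alone gives $\mathcal E_R\ge2N^2Lr_0/R$. $\square$

### B.4 Proof of Corollary 1

We use Theorem 3 of Arjevani et al. (2023). It provides absolute constants $c,c'>0$ such that, for $\epsilon\le c'\sqrt{Lr_0}$, every randomized algorithm needs at least $cLr_0\sigma^2/\epsilon^4$ queries in the worst case to find a point with $\mathbb E\|\nabla f\|\le\epsilon$. The worst case is over $L$-smooth functions with initial gap at most $r_0$ and unbiased gradient oracles with variance at most $\sigma^2$.

When all nodes have the same objective, running RelaySumM and returning $\bar x^{(r)}$ for a uniformly random $r<R$ is such an algorithm. It uses $N(R+D)\le2NR$ queries. Since $R\ge\sigma^2/(NLr_0)$, Jensen's inequality gives

$$\mathcal E_R^\star(\beta)\gtrsim\sqrt{\frac{Lr_0\sigma^2}{NR}}\qquad\text{for every }\beta\in[0,1).$$

Together with Theorem 3, this proves both lower bounds.

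If $\beta\le1-S^{-1/2}$, then $1/\alpha\le\sqrt S\le\alpha S$, so Theorem 1 gives the first upper bound. The step size chosen there depends only on the tree and on $L,r_0,\sigma,R,\beta$. Taking $\beta=1-S^{-1/2}$ gives the second upper bound. $\square$
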